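\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Step}{\mathrm{Step}}

\title{Unbiased Smoothing at the Asymptotic Variance of the Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unbiased estimation of smoothing expectations in state-space models. Middleton, Deligiannidis, Doucet and Jacob obtained such estimators by coupling two Particle Independent Metropolis--Hastings (PIMH) chains, and proved that their variance is finite when the incremental weights are bounded. We construct an unbiased estimator with finite variance and finite expected cost whenever the asymptotic variances of the Particle Filter (PF) are finite. Its cost and variance are at most the cost and asymptotic variance of the PF, up to a factor arbitrarily close to one and an exponentially small remainder. The bounds are non-asymptotic, and their constants depend neither on the model nor on the time horizon. In the worst case, no unbiased simulation method has a better leading constant. We also give a necessary and sufficient condition for the original coupled PIMH estimator to have finite variance. It yields models on which that estimator has infinite variance, or needs exponential work, while the new one needs polynomial work.
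\end{abstract}

\section{Introduction}

\subsection{Smoothing problem and earlier work}

Consider a hidden Markov chain $(X_t)_{t\ge1}$ on $\mathsf X$ with initial density $\mu$ and transition density $f$, observed through a density $g$. Given data $y_{1:T}$, the smoothing distribution is
\[
\pi(x_{1:T})\propto\mu(x_1)g(y_1|x_1)\prod_{t=2}^Tf(x_t|x_{t-1})g(y_t|x_t).
\]
For $h\in L^1(\pi)$ we seek an estimator whose expectation is exactly $\pi(h)$. Independent copies can then be averaged across processors. The quality of the average is governed by the \emph{inefficiency}, the product of variance and expected cost \cite{GW}.

Building on \cite{GR,JOA}, Middleton et al.\ \cite{MDDJ} obtained such estimators from two coupled PIMH chains \cite{ADH}. Their Proposition~7 establishes unbiasedness, finite variance and finite expected cost. It assumes bounded incremental weights and a bound on moments of order $2+\eta$ along the chain. The size of the variance and its dependence on $T$ are discussed there through a large sample approximation.

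The closest later work is that of Deligiannidis et al.\ \cite{DJKW}. For importance sampling, that is $T=1$, they replace boundedness by moment conditions on the weight. They also give conditions under which bias removal is asymptotically as efficient as self-normalized importance sampling. These results use the independence of the particles, and their Remark~1.1 leaves the extension to sequential Monte Carlo open. Papp and Power \cite{PP} prove non-asymptotic efficiency bounds for unbiased MCMC when the coupling is contractive. Couplings of conditional PFs \cite{JLS,LSV} provide other unbiased smoothers. With backward sampling they cost $O(T\log T)$, given strong mixing and a transition density that can be evaluated \cite{KLSV}. For particle methods themselves, finite sample bounds in terms of $\chi^2$-divergences are given in \cite{MMS,LCV,Gol}. They control errors in probability or in total variation, which does not bound the variance of a debiased estimator.

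Let $\sigma^2(h)$ be the asymptotic variance of the PF estimate of $\pi(h)$. Let $S$ be the largest relative asymptotic variance of its likelihood estimates up to time $T$. Our main result, Theorem~\ref{thm:main}, assumes only that these two numbers are finite. It gives an unbiased estimator with
\[
\text{expected cost}\le(1+\varepsilon)\,nT,\qquad
\text{variance}\le(1+\varepsilon)\,\frac{\sigma^2(h)}{n}+\text{remainder},
\]
once $n$ exceeds $(1+S)\log(2T)$ by a factor depending only on $\varepsilon$. The remainder is exponentially small in the ratio of these two quantities. Thus the efficiency of the PF can be attained without bias, uniformly over models and horizons, with no bounded weights, higher moments or mixing. As in \cite{MDDJ}, it suffices to simulate the latent process. Unlike \cite{MDDJ}, we let the number of particles vary from one time step to the next. Section~\ref{sec:examples} shows that coupled PIMH with a fixed number of particles satisfies no such bound.

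\subsection{Particle methods}

Let $q_t$ be the proposal kernels and $w_t=g(y_t|x_t)f(x_t|x_{t-1})/q_t(x_t|x_{t-1})$ the incremental weights, with $\mu$ in place of $f$ for $t=1$. All our results hold for arbitrary Markov kernels $q_t(x_{1:t-1},\dd x_t)$ and measurable weights $w_t:\mathsf X^t\to(0,\infty)$.

For a function $\varphi$ on $\mathsf X^t$, put $Q_t\varphi=q_t(w_t\varphi)$, a function on $\mathsf X^{t-1}$. Put $Q_{s,t}=Q_{s+1}\cdots Q_t$, with $Q_{t,t}$ the identity. Let $\gamma_0$ be the unit mass on the empty path, and define
\[
\gamma_t=\gamma_{t-1}Q_t,\qquad Z_t=\gamma_t(1),\qquad\pi_t=\gamma_t/Z_t,\qquad\eta_t=\pi_{t-1}\otimes q_t .
\]
The likelihoods $Z_t$ are assumed finite, and $\pi=\pi_T$.

Given a nonzero finite atomic measure $\Gamma$ on $\mathsf X^{t-1}$ and an integer $n\ge1$, the operation $\Step_t(\Gamma,n)$ draws $X^1,\dots,X^n$ independently from $\{\Gamma/\Gamma(1)\}\otimes q_t$ and returns
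\[
\frac{\Gamma(1)}{n}\sum_{i=1}^nw_t(X^i)\,\delta_{X^i}.
\]
This is one round of multinomial resampling, propagation and weighting. Its \emph{cost} is $n$, the number of draws from $q_t$. The standard PF sets $\Gamma_0=\gamma_0$ and $\Gamma_t=\Step_t(\Gamma_{t-1},N)$, and costs $NT$.

For $\varphi\in L^1(\pi_t)$, define
\begin{equation}\label{eq:v}
\Phi_{s,t}\varphi=\frac{Z_{s-1}}{Z_t}\,w_s\,Q_{s,t}\varphi,\qquad
v_t(\varphi)=\sum_{s=1}^t\V_{\eta_s}[\Phi_{s,t}\varphi],
\end{equation}
and note that $\eta_s(\Phi_{s,t}\varphi)=\pi_t(\varphi)$. With $\bar h=h-\pi(h)$, we set
\[
\sigma^2(h)=v_T(\bar h),\qquad S=\max_{1\le t\le T}v_t(1).
\]
In the central limit theorem for the standard PF \cite{DM,Cho}, $v_t(\varphi)$ is the asymptotic variance of $\Gamma_t(\varphi)/Z_t$, and $\sigma^2(h)$ is that of $\Gamma_T(h)/\Gamma_T(1)$. Our proofs use only the definition \eqref{eq:v}. Throughout, $C$ denotes a universal constant whose value may change from line to line.

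\subsection{Coupled PIMH}\label{sec:pimh}

We recall the scheme of \cite{MDDJ} in a general form. Let $\zeta_0,\zeta_1,\dots$ be i.i.d.\ proposals. Each carries a weight $W>0$ and a real value $\xi$. Only ratios of weights are used, so we may normalize $\E[W]=1$. Let $\mathfrak u_1,\mathfrak u_2,\dots$ be independent uniform variables on $[0,1]$. At time $i$, a chain whose current weight is $w$ moves to $\zeta_i$ if $\mathfrak u_i\le W(\zeta_i)/w$, and stays put otherwise.

One chain starts from $U_0=\zeta_0$ at time $0$, and another from $\tilde U_1=\zeta_1$ at time $1$. Let $\tau$ be the first time that $U$ accepts. All proposals rejected earlier have smaller weight than $\zeta_0$, so $U_i=\tilde U_i$ for all $i\ge\tau$, as observed in \cite{MDDJ}. For $0\le k\le m$, the estimators are
\[
H_l=\xi(U_l)+\sum_{i>l}\{\xi(U_i)-\xi(\tilde U_i)\},\qquad
H_{k:m}=\frac1{m-k+1}\sum_{l=k}^mH_l .
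\]
Computing $H_{k:m}$ takes $1+\max(m,\tau)$ proposals.

In \cite{MDDJ}, a proposal is a run of a PF with an unbiased resampling scheme, and $W=\Gamma_T(1)/Z_T$. The value $\xi$ is either $h(X_{1:T})$ with $X_{1:T}\sim\Gamma_T/\Gamma_T(1)$, or its conditional mean $\Gamma_T(h)/\Gamma_T(1)$. In both cases $\E[W\xi]=\pi(h)$.

\section{Methodology}

\subsection{An exact validity condition for coupled PIMH}

We first identify the quantity that has to be controlled. Write $\bar\xi=\xi-\E[W\xi]$ and $\rho=\E[1\wedge W]>0$. Let $\|\cdot\|_p$ denote the $L^p$ norm.

\begin{prop}\label{prop:imh}
We have $\E[\tau]\le2/\rho$. If $\E[(1+W)|\xi|]<\infty$, then $H_{k:m}$ is integrable with mean $\E[W\xi]$. If moreover $\E[\xi^2]<\infty$, then
\begin{equation}\label{eq:twosided}
\tfrac12\|W\bar\xi\|_2\;\le\;\V[H_0]^{1/2}\;\le\;20\rho^{-3}\big(\|\bar\xi\|_2+\|W\bar\xi\|_2\big),
\end{equation}
and, for any $k\le m$, $H_{k:m}$ has finite variance if and only if $\|W\bar\xi\|_2<\infty$.
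\end{prop}

The proof is in Appendix~\ref{app:imh}. Bounded incremental weights make $W$ bounded. Proposition~7 of \cite{MDDJ} therefore follows, and its moment assumption is needed only at the initial iteration and only with exponent $2$. The condition is analogous to that of \cite{DL} for ergodic averages of independence samplers.

For $\xi=\Gamma_T(h)/\Gamma_T(1)$ we have $\|W\bar\xi\|_2^2=\V[\Gamma_T(\bar h)/Z_T]$. For the standard PF, this variance has an expansion with one term for each set of times at which two ancestral lines coalesce \cite{CDG}. The asymptotic variance accounts only for the terms with a single coalescence. The other terms can be exponentially large or infinite. We now construct a filter whose variance is controlled by the asymptotic variance alone.

\subsection{Piloted particle filter}

At time $t$, each particle of the standard PF starts with the mass $\Gamma_{t-1}(1)/N$. An overestimate of $Z_{t-1}$ therefore amplifies all later errors. This feedback disappears if we use about $N\Gamma_{t-1}(1)/G_{t-1}$ particles, where $G_{t-1}$ is an independent pilot estimate of $Z_{t-1}$. Letting the population follow the total weight is an old idea. It underlies fixed splitting \cite{LDT}, pruning and enrichment \cite{Gra}, and the particle cascade \cite{PWDT}; see also the branching filters of \cite{Kou}.

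The difficulty is the cost, which involves $\E[1/G_{t-1}]$. Finite asymptotic variances give no control of this negative moment. We handle it in two stages. The first produces a pilot that is accurate at all times with high probability. It runs several particle systems and sizes each one by the median of their masses. The second stage replaces the pilot by a larger one whenever it leads to too many particles.

Fix $\delta\in(0,1/4]$ and put $K=\lceil4\delta^{-2}\log(2T)\rceil$. The median of $K$ numbers means the $\lceil K/2\rceil$-th smallest.

\begin{algo}[Pilot of size $r$]\label{alg:pilot}
Set $\Gamma^i_0=\gamma_0$ for $i=1,\dots,K$.
\begin{enumerate}
\item For $t=1,\dots,T-1$:
\begin{enumerate}
\item Let $\mathrm{med}_{t-1}$ be the median of $\Gamma^1_{t-1}(1),\dots,\Gamma^K_{t-1}(1)$. Set $n^i_t=\lceil r\,\Gamma^i_{t-1}(1)/\mathrm{med}_{t-1}\rceil$.
\item If $\sum_{s\le t}\sum_in^i_s>5KrT$, stop and return $G_0=\dots=G_{T-1}=0$.
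\item Draw $\Gamma^i_t=\Step_t(\Gamma^i_{t-1},n^i_t)$, independently over $i$.
\end{enumerate}
\item Return $G_t=K^{-1}\sum_i\Gamma^i_t(1)$ for $t=0,\dots,T-1$.
\end{enumerate}
\end{algo}

Given an integer $N\ge1$, define the nominal sizes, pilot sizes and budgets of levels $j=0,1,\dots$ by
\[
N_0=N,\quad N_j=2^jN/\delta\ \ (j\ge1),\qquad r_j=8^j\lceil\delta N/K\rceil,\qquad b_j=T(1+4^{j+1}N_j).
\]

\begin{algo}[Piloted PF]\label{alg:ppf}
Set $\Gamma_0=\gamma_0$ and $j=0$, and draw a pilot $G^0$ of size $r_0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Compute the request $n_t=\lceil N_j\Gamma_{t-1}(1)/G^j_{t-1}\rceil$, which is infinite if $G^j_{t-1}=0$.
\item If $n_t$ plus the requests already granted at level $j$ exceeds $b_j$, increase $j$ by one, draw an independent pilot $G^j$ of size $r_j$, and go back to step 1.
\item Otherwise grant the request and draw $\Gamma_t=\Step_t(\Gamma_{t-1},n_t)$.
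\end{enumerate}
Return $\Gamma_1,\dots,\Gamma_T$.
\end{algo}

We make one assumption on the model. The algorithms do not use the value of $S$.

\begin{assumption}\label{ass}
$S<\infty$.
\end{assumption}

This is equivalent to $v_t(\varphi-\pi_t(\varphi))<\infty$ for all $t\le T$ and all bounded $\varphi$. One direction follows from $|\Phi_{s,t}\varphi|\le\|\varphi\|_\infty\Phi_{s,t}1$. For the other, take $\varphi=\mathbf 1\{\Phi_{s,t}1\le c\}$ with $c$ so large that $\pi_t(\varphi)>0$. Bounded weights imply Assumption~\ref{ass}, and also $\sigma^2(h)<\infty$ for every $h\in L^2(\pi)$, because $\Phi_{s,T}h=\Phi_{s,T}1\cdot\pi(h|x_{1:s})$.

\begin{prop}\label{prop:ppf}
Under Assumption~\ref{ass}, for every $N\ge1$, $t\le T$ and $\varphi\in L^1(\pi_t)$, Algorithm~\ref{alg:ppf} satisfies
\[
\E[\Gamma_t(\varphi)]=\gamma_t(\varphi),\qquad
\V\Big[\frac{\Gamma_t(\varphi)}{Z_t}\Big]\le(1+\delta)\frac{v_t(\varphi)}{N}.
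\]
Its expected cost, pilots included, is at most
\[
(1+7\delta)NT+C\delta^{-6}(1+S)\,T\log(2T).
\]
\end{prop}

The proof is in Appendices~\ref{app:lemmas} and~\ref{app:ppf}. The piloted PF can be used directly as the proposal in coupled PIMH, with $\xi=\Gamma_T(h)/\Gamma_T(1)$. Jensen's inequality gives
\[
\rho\ge\E\Big[\frac W{1+W}\Big]\ge\frac1{1+\E[W^2]}\ge\frac1{2+2S/N}.
\]
For $|h|\le1$ we also have $\sigma^2(h)\le4(T+S)$. Propositions~\ref{prop:imh} and~\ref{prop:ppf} then bound the variance and cost of $H_0$ by polynomials in $T$ and $S$, even for $N=1$. To reach the efficiency of the PF, we use the coupling only in a small correction term.

\subsection{Unbiased smoother}

For any number $\theta$ we have $\pi(h)=\theta+\gamma_T(h-\theta)/Z_T$. We take a rough estimate for $\theta$, spend most of the budget on $\gamma_T(h-\theta)$, and estimate $1/Z_T$ without bias. Unbiased reciprocals are studied in \cite{Boo}, and are obtained from coupled chains in \cite{DJKW}. To avoid negative moments we sample until the accumulated weight reaches a threshold, as in alive particle filters \cite{SGL}. Our threshold is proportional to the quantity that the reciprocal will multiply.

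The parameters are integers $M\ge4$, $\ell\ge1$ and $N\ge1$, and a real number $B>0$. A \emph{batch} is the average of the final measures $\Gamma_T$ of $\ell$ independent runs of Algorithm~\ref{alg:ppf}, with size $N$ and $\delta=1/M$. All batches are independent.

\begin{algo}[Unbiased smoother]\label{alg:main}\mbox{}
\begin{enumerate}
\item Draw a batch $\Gamma^0$. Let $\theta$ be the point of $[-B,B]$ closest to $\Gamma^0(h)/\Gamma^0(1)$.
\item Draw batches $\Gamma^1,\dots,\Gamma^M$ and set $D=M^{-1}\sum_{i=1}^M\Gamma^i(h-\theta)$. If $D=0$, return $\hat H=\theta$.
\item Define a proposal as follows. Draw batches until the sum $\Sigma$ of their masses is at least $|D|/B$, and let $\kappa$ be their number. The proposal has weight proportional to $\Sigma$ and value $\xi=\kappa/\Sigma$. Run the coupled chains of Section~\ref{sec:pimh} with these proposals and set $R=H_0$.
\item Return $\hat H=\theta+DR$.
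\end{enumerate}
\end{algo}

\subsection{Validity and efficiency}

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and $h\in L^1(\pi)$.
\begin{enumerate}
\item[(a)] For every choice of $M,\ell,N,B$, the estimator $\hat H$ is unbiased for $\pi(h)$ and has finite expected cost. It has finite variance if $\sigma^2(h)<\infty$.
\item[(b)] Put $n=M\ell N$. If $N\ge M^7(1+S)\log(2T)$ and $B\ge\max\{|\pi(h)|,\sigma(h)/\sqrt n\}$, then
\[
\E[\cost]\le\Big(1+\frac CM\Big)nT,\qquad
\V[\hat H]\le\Big(1+\frac CM\Big)\frac{\sigma^2(h)}n+CB^2e^{-\ell/16},
\]
where $C$ is a universal constant.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. The leading terms $nT$ and $\sigma^2(h)/n$ are the cost and the asymptotic variance of the standard, biased, PF with $n$ particles.

\section{Analysis}

\subsection{Choice of parameters}

The first choice below requires no knowledge of the model. The second describes the dependence on the horizon.

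\begin{cor}\label{cor}
Suppose that Assumption~\ref{ass} holds and $\sigma^2(h)<\infty$.
\begin{enumerate}
\item[(a)] With $\ell=B=M$ and $N=M^8$,
\[
\limsup_{M\to\infty}\ \E[\cost]\,\V[\hat H]\le T\sigma^2(h).
\]
\item[(b)] Let $|h|\le1$ and $\bar S\ge S$. Take $M=4$, $B=1$, $N=\lceil4^7(T+\bar S)\log(2T)\rceil$ and $\ell=\lceil32\log N\rceil$. Then $\E[\cost]\le CnT$ and $\V[\hat H]\le C\{1+\sigma^2(h)\}/n$. Hence
\[
\E[\cost]\,\V[\hat H]\le CT\{1+\sigma^2(h)\}\le CT(T+S).
\]
\end{enumerate}
\end{cor}

\begin{proof}
In (a), the conditions of Theorem~\ref{thm:main}(b) hold for large $M$, and $nB^2e^{-\ell/16}=M^{12}e^{-M/16}\to0$. In (b), they hold because $\sigma^2(h)\le4(T+S)\le n$. Moreover $4\ell\le N$, so $e^{-\ell/16}\le N^{-2}\le1/n$.
\end{proof}

Each summand of $v_t(1)$ is the $\chi^2$-divergence of the marginal of $\pi_t$ on $x_{1:s}$ from $\eta_s$. If these divergences are bounded on average, then $S=O(T)$. With $\bar S=O(T)$, one estimator costs $O(T^2\log^2T)$ and its inefficiency is $O(T^2)$. Up to the logarithms, this is the scaling that \cite{MDDJ} anticipated for coupled PIMH from a lognormal approximation.

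\subsection{A lower bound}

The next result is a version of Wolfowitz's sequential information inequality \cite{Wol}. We prove it directly in Appendix~\ref{app:lower}.

\begin{prop}\label{prop:lower}
For every $T\ge1$ and $s>0$ there is a family of models indexed by $\vartheta\in\mathbb R$, sharing the same bounded weights and the same $h$ with $|h|=1$, with the following properties. The quantities $S$ and $\sigma^2(h)$ are continuous in $\vartheta$, and equal $Ts^2$ and $\sigma_0^2=T(1+s^2)$ at $\vartheta=0$. Suppose that an algorithm depends on $\vartheta$ only through draws from the kernels $q_t$ at paths of its choice. If it has finite expected cost and its output $H$ is unbiased for all $\vartheta$ near $0$, then
\[
\E_0[\cost]\cdot\limsup_{\vartheta\to0}\V_\vartheta[H]\ \ge\ T^2s^2=\frac{s^2}{1+s^2}\,T\sigma_0^2 .
\]
\end{prop}

Taking $s=1$ shows that the order $T^2$ cannot be improved over the class $S=O(T)$. Letting $s\to\infty$ shows that the leading constant $1$ in Theorem~\ref{thm:main}(b) cannot be lowered, at any horizon.

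\section{Examples}\label{sec:examples}

We compare $\hat H$ with the estimator $H_{k:m}$ of \cite{MDDJ}, built on the standard PF with multinomial resampling. For either choice of $\xi$, Jensen's inequality gives $\|W\bar\xi\|_2^2\ge\E[\Gamma_T(\bar h)^2]/Z_T^2$. For $s\le t$, the standard PF satisfies
\begin{equation}\label{eq:low}
\E[\Gamma_t(\varphi)^2]\ge\E[\Gamma_s(Q_{s,t}\varphi)^2]\ge\frac1N\,\E\big[\Gamma_{s-1}(1)\,\Gamma_{s-1}\big(\V_{q_s}[w_sQ_{s,t}\varphi]\big)\big],
\end{equation}
where $\V_{q_s}$ is the variance given $x_{1:s-1}$. The first inequality is Jensen's. The second keeps only the conditional variance given the resampled ancestors.

\subsection{A linear Gaussian model}

Let the $X_t$ be independent $\mathcal N(0,2)$ variables, let $Y_t|X_t\sim\mathcal N(X_t,2)$, and take $y_t=0$. Then $\pi_t=\mathcal N(0,I_t)$. Use the proposals $q_1=\mathcal N(0,1)$ and $q_t(\cdot|x)=\mathcal N(2x/3,1)$. Let $h=\mathrm{sign}(x_T)$ and $T\ge3$.

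After rescaling the weights by constants, $w_1=1$ and $Q_t1=1$. For $t\ge2$ we have $q_t(w_t^2)=\exp(4x_{t-1}^2/9)$, whose mean under $\pi_{t-1}$ is $3$. Since $Q_Th=0$, we get $S=2(T-1)$ and $\sigma^2(h)=3$. By Corollary~\ref{cor}, $\hat H$ achieves inefficiency $O(T)$.

For the standard PF and $\varphi\ge0$, keeping the diagonal terms of the double sum over particles gives
\[
\E[\Gamma_t(1)\Gamma_t(\varphi)]\ge N^{-1}\E\big[\Gamma_{t-1}(1)\,\Gamma_{t-1}(q_t(w_t^2\varphi))\big].
\]
We start from \eqref{eq:low} with $s=t=T$, iterate this bound, and use $q_t(w_t^2)\ge1$ for $t>3$. This gives
\[
\E[\Gamma_T(h)^2]\ge N^{-T}q_1q_2q_3(w_2^2w_3^2)=N^{-T}(2\pi)^{-3/2}\int_{\mathbb R^3}e^{-\Psi(x)}\dd x,
\]
where
\[
\Psi(x)=\tfrac12x_1^2+x_2^2+x_3^2-\tfrac12(x_2-\tfrac23x_1)^2-\tfrac12(x_3-\tfrac23x_2)^2 .
\]
Since $\Psi(1,-1,1)=5/2-25/9<0$, the integral diverges. By Proposition~\ref{prop:imh}, \emph{$H_{k:m}$ has infinite variance for all $N$, $k$ and $m$.}

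\subsection{A model with bounded weights}

The gap can be exponential even under the hypotheses of \cite{MDDJ}. Let $T=2d$. At time $1$ the latent process draws $A\sim\mathrm{Bernoulli}(4^{-d})$. At time $d+1$ it draws $A'\sim\mathrm{Bernoulli}(2^{-d}A)$. It retains these values and has no other randomness. Use the bootstrap proposal, with $w_t=2^A$ for $t\le d$ and $w_t=2^{A'}$ for $t>d$. Let $h=A'$. The $Z_t$ are nondecreasing and lie in $[1,2]$, and $\pi(h)\le2^{-d}$.

We have $\Phi_{s,t}1\le w_sQ_{s,T}1$. For $s\le d$, the right side equals $1$ on $\{A=0\}$. On $\{A=1\}$, which has $\eta_s$-probability at most $4^{-d}2^{s-1}$, it is at most $2^{d-s+2}$. For $s>d$, it equals $1$ on $\{A'=0\}$. On $\{A'=1\}$, which has $\eta_s$-probability at most $4^{-d}2^{s-1-d}$, it equals $2^{T-s+1}$. In both cases its second moment is at most $5$, so $S\le4T$. By Corollary~\ref{cor}(b), an average of copies of $\hat H$ reaches variance $1$ at expected cost $O(T^2\log^2T)$.

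On $\{A=1\}$, the variable $w_{d+1}Q_{d+1,T}\bar h$ takes two values at least $2^{d-1}$ apart, one of them with probability $2^{-d}$. Its conditional variance is thus at least $2^{d-3}$. We apply \eqref{eq:low} with $s=d+1$, and then with $s=1$, $t=d$ and $\varphi=A$:
\[
\E[\Gamma_T(\bar h)^2]\ge\frac{2^{d-3}}N\,\E[\Gamma_d(A)^2]\ge\frac{2^{d-3}}{N^2}\,\V[2^dA]\ge\frac{2^{d-4}}{N^2}.
\]
As $\xi\in[0,1]$, identity \eqref{eq:shift} below gives $|H_{k:m}-H_0|\le m$. Then \eqref{eq:twosided} yields
\[
\V[H_{k:m}]^{1/2}\ge 2x-m,\qquad x=\frac{2^{T/4}}{32N}.
\]
Either $m\ge x$, or at least $\max(1,x^2)\ge x$ independent copies are needed to reach variance $1$. \emph{For all $N$, $k$ and $m$, reaching variance $1$ with $H_{k:m}$ therefore costs at least $T\,2^{T/4}/32$.}

\section{Discussion}

Finite asymptotic variances of the PF suffice for unbiased smoothing, and they determine its cost to first order through bounds that hold at every horizon. Proposition~\ref{prop:ppf} may be of separate use in pseudo-marginal algorithms. It gives a positive unbiased likelihood estimate with relative variance at most $(1+\delta)v_T(1)/N$ for every $N$. Because the kernels and weights are arbitrary, the results also cover sequential Monte Carlo samplers with fixed schedules and positive weights.

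We have not optimized the constants or the exponent $7$ in Theorem~\ref{thm:main}, and we make no claim about performance at small budgets. Proposition~\ref{prop:lower} is a worst-case statement for methods based on simulation. On a given model, other resampling schemes or access to the transition density may reduce the inefficiency below $T\sigma^2(h)$. We do not know whether the factor $\log(2T)$ in the cost of the pilot can be removed.

\begin{thebibliography}{99}\small
\bibitem{ADH} C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72, 2010.
\bibitem{Boo} T. E. Booth. Unbiased Monte Carlo estimation of the reciprocal of an integral. \emph{Nucl. Sci. Eng.}, 156, 2007.
\bibitem{CDG} F. C\'erou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47, 2011.
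\bibitem{Cho} N. Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. \emph{Ann. Statist.}, 32, 2004.
\bibitem{DM} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{DJKW} G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514, version of November 2026.
\bibitem{DL} G. Deligiannidis and A. Lee. Which ergodic averages have finite asymptotic variance? \emph{Ann. Appl. Probab.}, 28, 2018.
\bibitem{DJLV} R. Douc, P. E. Jacob, A. Lee and D. Vats. Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691.
\bibitem{GR} P. W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. \emph{J. Appl. Probab.}, 51A, 2014.
\bibitem{GW} P. W. Glynn and W. Whitt. The asymptotic efficiency of simulation estimators. \emph{Oper. Res.}, 40, 1992.
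\bibitem{Gol} N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.
\bibitem{Gra} P. Grassberger. Pruned-enriched Rosenbluth method: simulations of $\theta$ polymers of chain length up to 1\,000\,000. \emph{Phys. Rev. E}, 56, 1997.
\bibitem{JLS} P. E. Jacob, F. Lindsten and T. B. Sch\"on. Smoothing with couplings of conditional particle filters. \emph{J. Amer. Statist. Assoc.}, 115, 2020.
\bibitem{JOA} P. E. Jacob, J. O'Leary and Y. F. Atchad\'e. Unbiased Markov chain Monte Carlo methods with couplings. \emph{J. R. Stat. Soc. B}, 82, 2020.
\bibitem{KLSV} J. Karjalainen, A. Lee, S. S. Singh and M. Vihola. Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.
\bibitem{Kou} M. A. Kouritzin. Residual and stratified branching particle filters. \emph{Comput. Statist. Data Anal.}, 111, 2017.
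\bibitem{LDT} P. L'Ecuyer, V. Demers and B. Tuffin. Rare events, splitting, and quasi-Monte Carlo. \emph{ACM Trans. Model. Comput. Simul.}, 17, 2007.
\bibitem{LCV} Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.
\bibitem{LSV} A. Lee, S. S. Singh and M. Vihola. Coupled conditional backward sampling particle filter. \emph{Ann. Statist.}, 48, 2020.
\bibitem{Liu} J. S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. \emph{Stat. Comput.}, 6, 1996.
\bibitem{MMS} J. Marion, J. Mathews and S. C. Schmidler. Finite sample bounds for sequential Monte Carlo and adaptive path selection using the $L_2$ norm. arXiv:1807.01346.
\bibitem{MDDJ} L. Middleton, G. Deligiannidis, A. Doucet and P. E. Jacob. Unbiased smoothing using particle independent Metropolis--Hastings. \emph{AISTATS}, 2019. arXiv:1902.01781.
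\bibitem{PWDT} B. Paige, F. Wood, A. Doucet and Y. W. Teh. Asynchronous anytime sequential Monte Carlo. \emph{NIPS}, 2014.
\bibitem{PP} T. P. Papp and S. Power. Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272.
\bibitem{SGL} C. Sherlock, A. Golightly and A. Lee. Robust, partially alive particle Metropolis--Hastings via the Frankenfilter. arXiv:2601.23173.
\bibitem{Wol} J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.}, 18, 1947.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:imh}}\label{app:imh}

The proof solves the Poisson equation of the independence sampler explicitly. It exploits the ordering of states by weight, as does the spectral analysis in \cite{Liu}. The link between this equation and coupled estimators is developed in \cite{DJLV}.

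\paragraph{Meeting time.}
Let $\psi(w)=\E[w\wedge W]$. This function is concave and nondecreasing, and $\rho(1\wedge w)\le\psi(w)\le1$. The acceptance probability from weight $w$ is $\alpha(w)=\psi(w)/w$, so $1/\alpha(w)\le(1+w)/\rho$. Given $\zeta_0$, the time $\tau$ is geometric with this success probability. Hence $\E[\tau]=\E[1/\alpha(W)]\le2/\rho$.

\paragraph{Poisson equation.}
Subtracting a constant from $\xi$, we assume $\E[W\xi]=0$. Define
\[
A(u)=\E[W\xi;W\le u]=-\E[W\xi;W>u],\qquad
\beta(w)=\int_0^w\frac{A(u)}{\psi(u)^2}\dd u,\qquad
F=\frac{\xi}{\alpha(W)}-\beta(W).
\]
Using the first expression for $A$ when $u\le1$ and the second when $u>1$, we get
\[
\int_0^w\frac{|A(u)|}{\psi(u)^2}\dd u\le\rho^{-2}\big\{\E|\xi|+\E[|W\xi|\,(w\wedge W)]\big\}.
\]
The bound $w\wedge W\le w$ shows that $F\in L^1$. The bound $w\wedge W\le\sqrt{wW}$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:F}
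\|F\|_2\le2\rho^{-2}\big(\|\xi\|_2+\|W\xi\|_2\big).
\end{equation}

Let $P$ be the transition kernel of the chain. Fix a state $\zeta$ of weight $w$ and put $\phi(u)=(w\wedge u)/\psi(u)$. Then
\begin{align}
w\,(F-PF)(\zeta)&=\psi(w)F(\zeta)-\E[(w\wedge W)F]\label{eq:gen}\\
&=w\,\xi(\zeta)-\E[\phi(W)W\xi]+\E\big[(w\wedge W)\{\beta(W)-\beta(w)\}\big].\notag
\end{align}
For almost every $u$, we have $\phi'(u)=\E[W;W\le u]/\psi(u)^2$ if $u<w$, and $\phi'(u)=-w\,\Pb[W>u]/\psi(u)^2$ if $u>w$. As $\phi$ is bounded and monotone on each side of $w$, $\phi'$ is integrable. Two applications of Fubini's theorem give
\begin{align*}
\E\big[(w\wedge W)\{\beta(W)-\beta(w)\}\big]&=-\int_0^\infty A(u)\phi'(u)\,\dd u\\
&=\E[W\xi\{\phi(W)-\phi(\infty)\}]=\E[\phi(W)W\xi].
\end{align*}
Therefore $F-PF=\xi$.

\paragraph{Martingale decomposition.}
Let $\mathcal F_i$ be generated by the proposals and uniforms up to time $i$. For $X\in\{U,\tilde U\}$, put $d_i^X=F(X_{i+1})-PF(X_i)$ and $\mathcal M^X=\sum_{i<\tau}d^X_i$. Sums start at $i=0$ for $U$ and at $i=1$ for $\tilde U$. Since $\xi(X_i)=F(X_i)-F(X_{i+1})+d^X_i$ and $U_\tau=\tilde U_\tau$,
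\begin{equation}\label{eq:dec}
H_0=F(\zeta_0)-F(\zeta_1)+\mathcal M^U-\mathcal M^{\tilde U}.
\end{equation}

We regard $\alpha$ as a function of the state. We claim that, for $\varphi\ge0$,
\begin{equation}\label{eq:occ}
\E\sum_{i<\tau}(\alpha\varphi)(X_i)\le\E[\tau]\,\E[\varphi].
\end{equation}
For $X=U$, the left side equals $\E[\varphi]$. For $X=\tilde U$, let $\lambda_i=\min\{l\ge1:\mathfrak u_{i+l}\le W(\zeta_{i+l})/W(\zeta_i)\}$ be the time for which $\zeta_i$ is held if it is accepted. The sum is at most $\sum_{i\ge1}\mathbf 1\{\tau\ge i\}(\alpha\varphi)(\zeta_i)\lambda_i$. The event $\{\tau\ge i\}\in\mathcal F_{i-1}$ is independent of $(\zeta_i,\lambda_i)$, and $\E[\lambda_i|\zeta_i]=1/\alpha(\zeta_i)$. This proves \eqref{eq:occ}.

For $p\in\{1,2\}$,
\[
\E[|d^X_i|^p\,|\,\mathcal F_i]\le2\,\E[|F(X_{i+1})-F(X_i)|^p\,|\,\mathcal F_i]\le4\big\{\|F\|_p^p+(\alpha|F|^p)(X_i)\big\}.
\]
By \eqref{eq:occ}, $\sum_i\E[|d_i^X|^p;i<\tau]\le8\E[\tau]\|F\|_p^p\le16\rho^{-1}\|F\|_p^p$.

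With $p=1$, the martingale differences $d_i^X\mathbf 1\{i<\tau\}$ are absolutely summable in $L^1$. So $H_0$ is integrable, and \eqref{eq:dec} gives
\[
\E[H_0|\zeta_0]=\bar F(\zeta_0),\qquad\bar F=F-\E[F].
\]
In particular $\E[H_0]=0$. With $p=2$, orthogonality gives $\|H_0\|_2\le(2+8\rho^{-1/2})\|F\|_2$. Together with \eqref{eq:F}, this is the upper bound in \eqref{eq:twosided}.

\paragraph{Lower bound.}
Suppose $\|H_0\|_2<\infty$, so that $\|\bar F\|_2\le\|H_0\|_2$. Equation \eqref{eq:gen} also holds with $\bar F$ in place of $F$. Hence $|w\,\xi(\zeta)|\le|\bar F(\zeta)|+\sqrt w\,\|\bar F\|_2$. Taking $L^2$ norms gives $\|W\xi\|_2\le2\|H_0\|_2$.

\paragraph{General $k$ and $m$.}
We have
\begin{equation}\label{eq:shift}
H_0-H_l=\sum_{i=0}^{l-1}\{\xi(U_i)-\xi(\tilde U_{i+1})\}.
\end{equation}
The states $U_i$ and $\tilde U_{i+1}$ have the same law, and $|\xi(U_i)|\le\max_{j\le i}|\xi(\zeta_j)|$. So $H_0-H_{k:m}$ has mean zero, and it is in $L^2$ when $\xi$ is. The remaining claims follow.\qed

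\subsection{Two lemmas}\label{app:lemmas}

The first lemma is the usual martingale decomposition of a particle system \cite{DM}, with predictable population sizes.

\begin{lem}\label{lem:mart}
Let $(\Gamma_s)$ be adapted to a filtration $(\mathcal F_s)$, with $\Gamma_0=\gamma_0$. Suppose that, given $\mathcal F_{s-1}$, $\Gamma_s$ is distributed as $\Step_s(\Gamma_{s-1},n_s)$, where $n_s$ is finite and $\mathcal F_{s-1}$-measurable. Fix $t$ and $\varphi\in L^1(\pi_t)$, and put
\[
\mathcal M_s=\Gamma_s(Q_{s,t}\varphi)/Z_t,\qquad e_s=q_s\big(\{\Phi_{s,t}\varphi-\pi_t(\varphi)\}^2\big).
\]
Then $(\mathcal M_s)_{s\le t}$ is a martingale, so $\E[\Gamma_t(\varphi)|\mathcal F_0]=\gamma_t(\varphi)$. If $\Gamma_{s-1}(1)/n_s\le c_sZ_{s-1}$ for all $s$, with $c_s$ measurable with respect to $\mathcal F_0$, then
\begin{equation}\label{eq:inc}
\E[(\mathcal M_s-\mathcal M_{s-1})^2|\mathcal F_{s-1}]\le c_s\frac{\Gamma_{s-1}(e_s)}{Z_{s-1}},
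\qquad
\V[\mathcal M_t]\le v_t(\varphi)\max_{s\le t}\E[c_s].
\end{equation}
\end{lem}

\begin{proof}
For nonnegative $\chi$, we have $\E[\Gamma_s(\chi)|\mathcal F_{s-1}]=\Gamma_{s-1}(Q_s\chi)$ whatever the value of $n_s$. Splitting $\varphi$ into positive and negative parts gives the martingale property. Next,
\[
\mathcal M_s=\frac{\Gamma_{s-1}(1)}{Z_{s-1}n_s}\sum_{i=1}^{n_s}\Phi_{s,t}\varphi(X^i).
\]
The summands are conditionally i.i.d., with variance at most $\Gamma_{s-1}(e_s)/\Gamma_{s-1}(1)$. This gives the first bound. For the second, condition on $\mathcal F_0$, sum over $s$, and use $\sum_{s\le t}\pi_{s-1}(e_s)=v_t(\varphi)$.
\end{proof}

Call a pilot \emph{good} if $G_t\ge(1-\delta)Z_t$ for all $0\le t<T$, and \emph{bad} otherwise.

\begin{lem}\label{lem:pilot}
A pilot of size $r$ costs at most $5KrT$ and satisfies $\E[G_t]\le Z_t$. It is bad with probability at most $9S/(\delta^2r)$.
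\end{lem}

\begin{proof}
The cost bound is enforced by step 1(b). Without that step, each $\Gamma^i_t(1)$ has mean $Z_t$ by Lemma~\ref{lem:mart}. Stopping can only decrease $G_t$, so $\E[G_t]\le Z_t$.

For the last claim we may assume that $x:=8S/(\delta^2r)\le1$. Consider an auxiliary run, driven by the same random numbers, in which step 1(b) is omitted and $\mathrm{med}_{t-1}$ is clipped to $[Z_{t-1}/2,2Z_{t-1}]$. In this run, put
\[
z^i_t=\frac{\Gamma^i_t(1)}{Z_t},\qquad
\Delta_t=\frac1K\sum_{i=1}^K\big\{1\wedge(z^i_t-1)^2\big\},\qquad
\bar z=\frac1{KT}\sum_{t=0}^{T-1}\sum_{i=1}^Kz^i_t .
\]

Suppose that $\bar z\le2$ and that $\Delta_t\le\delta^2$ for all $t<T$. Then the median of the $z^i_t$ lies in $[1/2,3/2]$, since otherwise $\Delta_t>1/8$. So the clipping is never active. Since $n^i_t\le1+2rz^i_{t-1}$, the auxiliary run costs at most $KT(1+2r\bar z)\le5KrT$. It therefore coincides with the actual run. Finally,
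\[
1-G_t/Z_t\le K^{-1}\sum_i(1-z^i_t)_+\le\sqrt{\Delta_t}\le\delta,
\]
so the pilot is good. It remains to bound $\Pb[\bar z>2]$ and $\Pb[\Delta_t>\delta^2]$.

Lemma~\ref{lem:mart} applies to each auxiliary system, in the joint filtration of the $K$ systems, with $c_s=2/r$. Thus $\E[(z^i_t-1)^2]\le2S/r$, and $\Pb[\bar z>2]\le2S/r$.

Fix $t$, take $\varphi=1$ in that lemma, and define for $0\le s\le t$
\[
\Xi^i_s=(\mathcal M^i_s-1)^2+\frac2r\sum_{l=s+1}^t\frac{\Gamma^i_s(Q_{s,l-1}e_l)}{Z_{l-1}} .
\]
By \eqref{eq:inc}, each $\Xi^i$ is a nonnegative supermartingale. We have $\Xi^i_0\le2S/r$ and $\Xi^i_t=(z^i_t-1)^2$. Given the joint past, the $K$ systems make their next steps independently. Hence $\prod_i(1+\Xi^i_s)$ is also a supermartingale. With $u=K\delta^2/4\ge\log(2T)$, this gives
\[
\E\prod_{i=1}^K\{1+(z^i_t-1)^2\}\le e^{2SK/r}=e^{xu}.
\]
The product is always at least $1$. It is at least $e^{2u}$ on $\{\Delta_t>\delta^2\}$, because $\log(1+y)\ge(1\wedge y)/2$ for $y\ge0$. Markov's inequality and convexity give
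\[
\Pb[\Delta_t>\delta^2]\le\frac{e^{xu}-1}{e^{2u}-1}\le\frac{x(e^u-1)}{e^{2u}-1}\le\frac xT .
\]
The pilot is therefore bad with probability at most $x+2S/r\le9S/(\delta^2r)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ppf}}\label{app:ppf}

For the analysis, generate all the pilots $G^0,G^1,\dots$ in advance, and let $\mathcal F_0$ be the $\sigma$-field they generate. Only those that are used count towards the cost. By Lemma~\ref{lem:pilot}, pilot $j$ is bad with probability at most
\[
p_j=1\wedge(8^{-j}x),\qquad x=\frac{9S}{\delta^2r_0}.
\]
Write $z_t=\Gamma_t(1)/Z_t$. If pilot $j$ is good, a request made at level $j$ and time $t$ satisfies
\begin{equation}\label{eq:req}
n_t\le1+\frac{N_jz_{t-1}}{1-\delta}.
\end{equation}
Almost surely only finitely many pilots are bad, and for fixed $z_{t-1}$ the right side of \eqref{eq:req} is at most $b_j$ for all large $j$. So the algorithm terminates.

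\paragraph{Mean and variance.}
Whichever level grants the request at time $s$, we have
\[
\frac{\Gamma_{s-1}(1)}{n_s}\le c_sZ_{s-1},\qquad c_s=\sum_{j\ge0}\frac{G^j_{s-1}}{N_jZ_{s-1}} .
\]
The variable $c_s$ is $\mathcal F_0$-measurable, and $\E[c_s]\le\sum_j1/N_j=(1+\delta)/N$. Lemma~\ref{lem:mart} gives the claimed mean and variance.

\paragraph{Number of levels.}
Let $\bar z=T^{-1}\sum_{t=0}^{T-1}z_t$. By the previous step, $\E[\bar z]=1$ and $\V[\bar z]\le2S/N$. Hence $\Pb[\bar z>3\cdot4^j]\le16^{-j}S/N$.

The requests made at level $j$, including a refused one, belong to distinct times. If pilot $j$ is good, they sum to at most $T(1+\frac43N_j\bar z)$ by \eqref{eq:req}. So level $j$ can be left only if pilot $j$ is bad or $\bar z>3\cdot4^j$.

Let $J$ be the last level used. Then $\Pb[J\ge1]\le p_0+S/N$. For $j\ge2$, the event $\{J\ge j\}$ requires leaving both levels $j-2$ and $j-1$, whose pilots are independent. Thus
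\[
\Pb[J\ge j]\le p_{j-2}^2+16^{2-j}S/N .
\]
Splitting the sum according to whether $8^j\le x$ shows that $\sum_{j\ge0}8^jp_j^2\le3x$. Therefore
\begin{equation}\label{eq:levels}
\sum_{j\ge1}8^j\,\Pb[J\ge j]\le C(x+S/N).
\end{equation}

\paragraph{Cost.}
We use $\delta N\le Kr_0\le\delta N+K$. Level $j\ge1$, with its pilot, costs at most
\[
b_j+5Kr_jT\le C8^jT(N/\delta+Kr_0).
\]
Moreover,
\[
(N/\delta+Kr_0)\,x\le18\delta^{-4}KS,\qquad(N/\delta+Kr_0)\,S/N\le3KS .
\]
By \eqref{eq:levels}, the levels $j\ge1$ have total expected cost at most $C\delta^{-4}KST$.

The pilot of level $0$ costs at most $5(\delta N+K)T$. By \eqref{eq:req} and $\E[\bar z]=1$, the requests granted at level $0$ on the event that this pilot is good contribute at most $T+(1+2\delta)NT$ to the expected cost. On the complementary event they contribute at most $b_0p_0\le5NTx\le45\delta^{-3}KST$. Adding these bounds and using $K\le C\delta^{-2}\log(2T)$ completes the proof.\qed

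\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Multiplying every batch by the same positive constant does not change $\hat H$, so we may assume $Z_T=1$. Recall that $\delta=1/M$. For a batch $\Gamma$, Proposition~\ref{prop:ppf} gives $\E[\Gamma(1)]=1$, $\E[\Gamma(\bar h)]=0$ and
\[
s^2:=\V[\Gamma(1)]\le\frac{2S}{\ell N},\qquad
\varsigma^2:=\V[\Gamma(\bar h)]\le(1+\delta)\frac{\sigma^2(h)}{\ell N}.
\]
Let $p=\Pb[\Gamma(1)<1/2]$, which is less than $1$. We write $C_p$ for constants of the form $C(1-p)^{-C}$.

\paragraph{The reciprocal.}
In this paragraph we condition on steps 1 and 2, and suppose that $a=|D|/B>0$. A proposal is complete once $\lceil2a\rceil$ of its batches have mass at least $1/2$. So $\bar\kappa:=\E[\kappa]\le(1+2a)/(1-p)$. Wald's identities give $\E[\Sigma]=\bar\kappa$ and $\E[(\Sigma-\kappa)^2]=s^2\bar\kappa$. With $W=\Sigma/\bar\kappa$ and $\xi=\kappa/\Sigma$, it follows that
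\[
\E[W]=\E[W\xi]=1,\qquad\|W\bar\xi\|_2^2=s^2/\bar\kappa\le s^2 .
\]

On $\{\Sigma\ge1/2\}$ we have $\Sigma\ge\max(a,1/2)\ge(1+2a)/4$, so $W\ge(1-p)/4$. This event has probability at least $1-p$, whence $\rho\ge(1-p)^2/4$. On $\{\Sigma<1/2\}$ we have $0\le\bar\xi\le\kappa/a$, and every batch of the proposal has mass below $1/2$. So $\Pb[\kappa=k,\Sigma<1/2]\le p^k$. Consequently
\[
\|\bar\xi\|_2^2\le\frac{16s^2}{(1-p)^2}+\frac1{a^2}\sum_{k\ge1}k^2p^k\le C_p\Big(s^2+\frac p{a^2}\Big).
\]
Proposition~\ref{prop:imh} now gives
\begin{equation}\label{eq:R}
\E[R\,|\,\theta,D]=1,\qquad D^2\,\V[R\,|\,\theta,D]\le C_p(s^2D^2+pB^2).
\end{equation}
The expected number of batches in step 3 is $(1+\E[\tau])\bar\kappa\le C_p(1+|D|/B)$, by Wald's identity. When $D=0$ we set $R=1$, and these bounds still hold.

\paragraph{Proof of (a).}
The variable $\theta$ is bounded, $D$ is integrable, and $\E[D|\theta]=\pi(h)-\theta$. By \eqref{eq:R}, $\E[\,|DR|\,|\,\theta,D]\le|D|+C_p(s|D|+B)$. So $\hat H$ is integrable, and $\E[\hat H]=\E[\theta+D]=\pi(h)$.

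Whether a batch is drawn depends only on the earlier batches and uniforms. The expected cost is therefore the expected number of batches times the expected cost $c_{\mathrm b}<\infty$ of one batch:
\begin{equation}\label{eq:cost}
\E[\cost]\le\big\{M+1+C_p(1+\E|D|/B)\big\}\,c_{\mathrm b}<\infty .
\end{equation}

Suppose that $\sigma^2(h)<\infty$. Put $E_0=\E[(\theta-\pi(h))^2]$ and $E_1=\E[\V(D|\theta)]$, so that $\E[D^2]=E_0+E_1$. Since $\V(D|\theta)\le\delta\{\varsigma+s|\theta-\pi(h)|\}^2$, we have
\begin{equation}\label{eq:E1}
E_1\le\delta\big\{(1+\delta)\varsigma^2+(1+\delta^{-1})s^2E_0\big\}.
\end{equation}
The law of total variance and \eqref{eq:R} give
\begin{equation}\label{eq:var}
\V[\hat H]\le E_1+C_p\big\{s^2(E_0+E_1)+pB^2\big\}<\infty .
\end{equation}

\paragraph{Proof of (b).}
The condition on $N$ implies $2S/N\le\delta^2$. Thus $s^2\le\delta^2$ and $p\le4s^2\le1/4$, so $C_p\le C$.

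The mass $Y$ of a single run satisfies $Y\ge0$, $\E[Y]=1$ and $\E[Y^2]\le2$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get $\E[e^{-Y/4}]\le e^{-3/16}$. Chernoff's bound then gives
\[
p\le e^{\ell/8}e^{-3\ell/16}=e^{-\ell/16}.
\]

Because $|\pi(h)|\le B$, we have $|\theta-\pi(h)|\le2|\Gamma^0(\bar h)|$ when $\Gamma^0(1)\ge1/2$, and $|\theta-\pi(h)|\le2B$ always. Hence $E_0\le4\varsigma^2+4pB^2$. By \eqref{eq:E1}, $E_1\le\delta(1+9\delta)\varsigma^2+pB^2$. Substituting into \eqref{eq:var} gives
\[
\V[\hat H]\le(1+C\delta)\,\delta\varsigma^2+CpB^2 .
\]
Since $\delta\varsigma^2\le(1+\delta)\sigma^2(h)/n$, this is the variance bound.

Finally, $\E|D|\le\sqrt{E_0}+\sqrt{E_1}\le3B+C\sigma(h)/\sqrt n\le CB$. By Proposition~\ref{prop:ppf} and the condition on $N$, $c_{\mathrm b}\le(1+C\delta)\ell NT$. So \eqref{eq:cost} gives $\E[\cost]\le(M+C)(1+C\delta)\ell NT\le(1+C\delta)nT$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

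Let $\nu$ be the law on $\{1/2,\,1+2s^2\}$ with mean $1$. Its variance is $s^2$. Put
\[
\Lambda(\vartheta)=\int e^{\vartheta y}\nu(\dd y),\qquad\nu_\vartheta(\dd y)=e^{\vartheta y}\nu(\dd y)/\Lambda(\vartheta).
\]
The mean of $\nu_\vartheta$ is $a(\vartheta)=1+s^2\vartheta+O(\vartheta^2)$.

The state is $X_t=(A,E_t)$. The sign $A$ is drawn uniformly from $\{-1,1\}$ at time $1$ and then retained. Given $A$, the $E_t$ are independent with law $\nu_{\vartheta A}$. Let $q_t$ be these dynamics, and take $w_t=E_t$ and $h=A$. The state space is finite, so $S$ and $\sigma^2(h)$ are continuous in $\vartheta$. At $\vartheta=0$ we have $\Phi_{i,t}1=E_i$ and $\Phi_{i,T}h=AE_i$, which gives their stated values. The target
\[
\mu(\vartheta)=\frac{a(\vartheta)^T-a(-\vartheta)^T}{a(\vartheta)^T+a(-\vartheta)^T}=Ts^2\vartheta+o(\vartheta)
\]
is an odd function of $\vartheta$.

Let $(A^i,E^i)_{i\le c}$ be the answers to the queries of the algorithm, so that $c$ is its cost. The likelihood ratio of the run with respect to $\vartheta=0$ is
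\[
L_\vartheta=\prod_{i\le c}\frac{e^{\vartheta A^iE^i}}{\Lambda(\vartheta A^i)} .
\]
For small $\vartheta$ the algorithm halts almost surely, so $\E_0[L_{\pm\vartheta}]=1$. Also $\sqrt{L_\vartheta L_{-\vartheta}}=\lambda^c$, where
\[
\lambda=\{\Lambda(\vartheta)\Lambda(-\vartheta)\}^{-1/2}=1-s^2\vartheta^2/2+o(\vartheta^2).
\]
Hence $\E_0[(\sqrt{L_\vartheta}-\sqrt{L_{-\vartheta}})^2]=2\E_0[1-\lambda^c]\le2(1-\lambda)\E_0[c]$. By unbiasedness and the Cauchy--Schwarz inequality,
\[
2\mu(\vartheta)=\E_0[H(L_\vartheta-L_{-\vartheta})]\le\{2(1-\lambda)\E_0[c]\}^{1/2}\big\{\E_\vartheta[H^2]^{1/2}+\E_{-\vartheta}[H^2]^{1/2}\big\}.
\]
Divide by $2\vartheta$ and let $\vartheta\downarrow0$. Since $\E_\vartheta[H^2]=\V_\vartheta[H]+o(1)$, we obtain
\[
Ts^2\le s\,\Big\{\E_0[c]\,\limsup_{\vartheta\to0}\V_\vartheta[H]\Big\}^{1/2},
\]
which is the claim.\qed

\end{document}
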